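# A Complete Classification of Transitive Qualitative Probabilistic Calculi

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Qualitative probabilistic networks depend on a few properties of conditional probability tables that survive the elimination of a variable. We determine all such properties for binary variables under four requirements. A *calculus* is a class of tables that contains the one-parent positive influences, is closed under reduction, is transitive in each parent, and is closed under limits. No linearity, convexity or defining formula is assumed.

There are six exceptional calculi and two mirror-image families. Each family is indexed by a real parameter $\theta\in[0,\infty]$ and an order $k\in\{2,3,\dots,\infty\}$. The parameter $\theta$ gives a continuum of synergies running from product synergy to additive synergy. It follows that $p$ and $\log(\theta+p)$ are, up to affine changes, the only scales on which positive interaction propagates through monotone networks.

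For finite ordinal variables, we classify the calculi that admit noisy order-preserving recodings and some interaction. Only the additive end of the continuum remains. Exactly three of these calculi also support optimization: no constraint, positive influences, and positive influences with positive additive synergies.

## 1. Introduction

A qualitative description of a probabilistic network is useful only if it survives inference. Wellman [18] found two descriptions that do, *influences* and *additive synergies*, and gave rules for propagating them when a variable is removed. Henrion and Druzdzel [9] added *product synergy*.

Wellman regarded the choice of such relationships as the main design problem of the subject [18, Section 8.1]. He proved a necessity theorem for influences, within a prescribed form of definition. That theorem does not address synergies, and it leaves open which other qualitative languages could exist.

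This paper gives the complete list under four axioms. The axioms concern reduction, which is the operation behind prediction. They do not concern conditioning on evidence.

### 1.1. Motivation

The classification serves three purposes.

(1) *It delimits the possible languages.* Any further property of binary tables, whatever its form, must violate one of the axioms. Theorem 5.1 is a probabilistic counterpart of Post's classification of closed classes of Boolean functions with constants [1, 14].

(2) *It supplies new inference rules.* The list contains a continuum of synergies between the two familiar ones. Each yields conclusions that additive synergy does not, from premises weaker than product synergy.

(3) *It identifies the scales on which interaction propagates.* Applied work measures interaction on the risk, log-risk and log-odds scales, among others [17]. We find exactly the scales on which positive interaction in the mechanisms of a monotone network forces positive interaction in its predictions.

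### 1.2. Preview of the paper

Section 2 states the axioms and introduces an example. Section 3 defines the new synergies, and Section 4 shows that they propagate. Section 5 contains the classification, and Section 6 returns to the example. Section 7 treats ordinal variables and decisions. Sections 8 and 9 discuss related work and limitations. All proofs are in Appendix A.

## 2. Qualitative Calculi

### 2.1. Network models

Variables are binary until Section 7. A *table* is a function $f:\{0,1\}^n\to[0,1]$ giving the probability that a variable is true for each assignment to its parents. We identify $f$ with its multilinear extension to $[0,1]^n$.

For a set $T$ of parents, $\partial_Tf$ is the mixed partial derivative in those parents. At a vertex it is a finite difference, of *order* $|T|$. A table is *monotone* if all first-order differences are nonnegative, and *additive* if all second-order differences vanish.

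Suppose $c$ has table $g(x)$ and its only successor has table $f(x,c)$. *Reducing* $c$ gives the successor the table

$$F(x)=(1-g(x))\,f(x,0)+g(x)\,f(x,1),\qquad x\in\{0,1\}^n. \tag{1}$$

We write $(f^0,f^1)$ for the table that equals $f^0$ when its last parent is false and $f^1$ when that parent is true.

**Definition 2.1** (*Calculus*). A calculus is a class $\mathcal K$ of tables satisfying the following.

- **(C1)** Every monotone table with one parent is in $\mathcal K$.
- **(C2)** $\mathcal K$ is closed under reduction, permutation of parents, and addition or removal of irrelevant parents.
- **(C3)** If $(f^0,f^1)$ and $(f^1,f^2)$ are in $\mathcal K$, then so is $(f^0,f^2)$.
- **(C4)** $\mathcal K$ is closed under limits.

Axiom (C1) accepts the usual binary positive influence. By (C2), if all tables of a network lie in $\mathcal K$, then so does the table of any variable given any set of roots. Axiom (C3) is *transitivity*: two successive changes, each qualifying as the effect of raising a cause, together qualify as such an effect. Axiom (C4) says that relationships are non-strict.

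A calculus applies one description to every table of a network. Negative arcs are covered whenever relabelling values makes all arcs positive.

### 2.2. Example: Two risk factors

A drug and an electrolyte imbalance both raise the risk of an abnormal heart rhythm. The risk is $0.10$ with neither factor, $0.20$ with either one, and $0.35$ with both. These variables affect a final outcome through a larger network. We would like to bound the risk of that outcome under both factors from its risks under each alone.

The table has positive additive synergy, since $0.35+0.10>0.20+0.20$. It lacks positive product synergy, since $0.35\times0.10<0.20^2$. Calling it additively synergistic is correct, but discards information that could have been propagated.

One might try the odds scale instead, but synergy on that scale does not survive even one chaining step. The table $(0.1,0.5,0.5,0.9)$ has odds ratio $9$ for one cause at both values of the other. Pass its output through a link that halves the probability. The two odds ratios become about $6.3$ and $2.5$.

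## 3. Shifted Synergies Defined

**Definition 3.1** (*$\theta$-synergy*). Let $0\le\theta<\infty$. A monotone table is *$\theta$-synergistic* if, for every two parents and every assignment to the others,

$$(\theta+f(1,1))(\theta+f(0,0))\ \ge\ (\theta+f(1,0))(\theta+f(0,1)). \tag{2}$$

It is *$\infty$-synergistic* if all its second-order differences are nonnegative.

Condition (2) is equivalent to $(\theta+f)\,\partial_{ij}f\ge\partial_if\,\partial_jf$ on the corresponding face of the cube. It weakens as $\theta$ grows. The case $\theta=0$ is positive product synergy for the true value of the child, and $\theta=\infty$ is positive additive synergy.

**Definition 3.2.** For $\theta\in[0,\infty]$ and $k\in\{2,3,\dots,\infty\}$, the class $\mathcal Y^+(\theta,k)$ consists of the $\theta$-synergistic tables whose differences of orders $1,\dots,k$ are all nonnegative. The class $\mathcal Y^-(\theta,k)$ is its image under the duality $f(x)\mapsto1-f(\mathbf 1-x)$.

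Noisy AND gates lie in $\mathcal Y^+(0,\infty)$, and noisy OR gates lie in $\mathcal Y^-(0,\infty)$.

## 4. Indirect Relationships

**Theorem 4.1.** *Each class $\mathcal Y^\pm(\theta,k)$ is a calculus.*

In particular, reduction preserves $\theta$-synergy with no loss in $\theta$. This holds regardless of the depth of the network or the number of parallel paths in it.

## 5. Necessity Results

### 5.1. The classification

**Theorem 5.1.** *The calculi on binary variables are exactly the following, and they are pairwise distinct:*

(1) *the tables that depend on at most one parent, and the monotone ones among them;*

(2) *the additive tables, and the monotone ones among them;*

(3) *all tables, and all monotone tables;*

(4) *the classes $\mathcal Y^+(\theta,k)$ and $\mathcal Y^-(\theta,k)$, for $0\le\theta\le\infty$ and $2\le k\le\infty$.*

Thus any set of monotone tables with nonnegative second differences, not all zero, generates a calculus determined by two numbers. One is the least $\theta$ for which all the tables are $\theta$-synergistic. The other is the largest order up to which all their differences are nonnegative.

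The main step of the proof concerns the boundary of a calculus, regarded as a set of points in the space of tables. Transitivity forces the normal vector at a suitable boundary point to be a tensor product, with one factor per parent. Reduction then leaves very few possible products. Those involving two parents give the inequalities (2), and those involving more give signs of differences.

### 5.2. Scales of interaction

**Corollary 5.2.** *Let $h:(0,1)\to\mathbb R$ be continuous and strictly increasing. Consider the monotone tables $f$, with entries in $(0,1)$, for which $h\circ f$ has nonnegative second-order differences. This class is closed under reduction if and only if $h(p)$ is an affine function of $p$, or of $\log(\theta+p)$ for some $\theta\ge0$.*

By duality, the scales that propagate negative interaction are $p$ and $-\log(\theta+1-p)$. The logit and probit scales propagate neither kind.

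### 5.3. The role of transitivity

**Proposition 5.3.** *There is a class of tables satisfying* (C1), (C2) *and* (C4) *that is not listed in Theorem* 5.1.

The example consists of normalized dimension functions of subspace arrangements. Without transitivity, questions of matroid representability therefore enter the classification.

## 6. Back to the Example

The table of Section 2.2 satisfies (2) with equality at $\theta=0.1$. Suppose that every other table in the network is also $0.1$-synergistic. Suppose also that the final outcome has risk $0.05$ under neither factor and $0.20$ under either one. By Theorem 4.1, its risk under both is at least

$$\frac{(0.1+0.2)^2}{0.1+0.05}-0.1=0.5 .$$

Additive synergy gives only $0.35$, and product synergy is unavailable because its premise is false. By Theorem 5.1, every calculus containing the table of Section 2.2 contains all two-parent $0.1$-synergistic tables. No calculus can therefore improve the bound.

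## 7. Ordinal Variables

### 7.1. Ordinal calculi

Now let variables range over arbitrary finite totally ordered sets. A *mechanism* is a conditional distribution of a child given its parents. Its *tails* are the functions $x\mapsto\Pr(\text{child}\ge t\mid x)$.

A *noisy recoding* is a one-parent mechanism of the following kind. With a fixed probability the child is a nondecreasing function of the parent, and otherwise it is drawn from a fixed distribution.

**Definition 7.1** (*Ordinal calculus*). An ordinal calculus is a class of mechanisms that contains all noisy recodings, satisfies (C2) and (C4), and is transitive. Transitivity now means that a mechanism belongs to the class whenever, for some parent $x_i$ and value $s$, its restrictions to $x_i\le s$ and to $x_i\ge s$ both belong.

Let $\mathcal O^+(k)$ consist of the mechanisms whose tails have nonnegative mixed differences of orders $1,\dots,k$. Let $\mathcal O^-(k)$ require instead the weak sign $(-1)^{j-1}$ at each order $j\le k$. Then $\mathcal O^+(0)$ is the class of all mechanisms, and $\mathcal O^+(1)$ is Wellman's $S^+$. The classes $\mathcal O^\pm(2)$ add his $Y^\pm$.

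**Theorem 7.2.** *The ordinal calculi in which some tail has a nonzero mixed second difference are exactly $\mathcal O^+(0)$, $\mathcal O^+(1)$, and $\mathcal O^\pm(k)$ for $2\le k\le\infty$.*

Stochastic dominance and the additive scale both appear here as consequences of the axioms.

### 7.2. Decision-making

Say that one of these calculi *supports optimization* if the following holds. For every tail $f(x,d)$ of a member and every cost function $c(d)$, the function $\max_d[f(x,d)-c(d)]$ satisfies the sign conditions that define the calculus. This is the step that removes a decision node.

**Corollary 7.3.** *Among the calculi of Theorem 7.2, exactly $\mathcal O^+(0)$, $\mathcal O^+(1)$ and $\mathcal O^+(2)$ support optimization.*

These three are expressed by Wellman's original relationships: no constraint, $S^+$, and $S^+$ together with $Y^+$.

## 8. Related Work

### 8.1. Qualitative networks

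The soundness of $\mathcal O^+(1)$ and $\mathcal O^\pm(2)$ under reduction is due to Wellman [18, Theorems 4.3 and 7.3]. Product synergy was introduced to analyze explaining away [9, 19]. Druzdzel and Henrion [8] showed that its original definition does not suffice for that purpose when other parents are uninstantiated. Carter [5] showed that Wellman's reversal rule fails for non-binary variables. Nothing here uses that rule.

### 8.2. Preservation theorems

The two ends of the family in Theorem 4.1 have close predecessors.

At $\theta=\infty$, the sign conditions are Choquet's monotone and alternating capacities [7]. Their propagation through acyclic threshold networks was proved by Chen, Li, Shan, Sun and Zhang, and Chen recently extended it to cyclic networks [6].

At $\theta=0$, the closest results are preservation theorems for log-supermodularity [11, 12]. For noisy OR networks there are also the percolation inequalities of van den Berg, Häggström and Kahn [2].

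Smith and McCardle [15] give a general framework for convex cones of functions preserved by dynamic programming. The optimization step for $\mathcal O^+(2)$ is Topkis's theorem [16].

These works show that given properties are preserved. Theorems 5.1 and 7.2 supply converses. We know of no earlier treatment of the propagation of $\theta$-synergy for $0<\theta<\infty$.

### 8.3. Closed classes

With constants available, Post's lattice has seven members [1, 14]. In Theorem 5.1, the conjunctions and the disjunctions each expand into a two-parameter family. Parity generates all tables, and the two additive classes have no deterministic counterpart.

Functional clones [4] are a related notion for weighted constraints, with different closure operations. Our device of sliding a ball until it touches a boundary comes from the theory of maximum principles [3].

## 9. Conclusion

### 9.1. Summary

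- For binary variables, four axioms leave six exceptional calculi and the families $\mathcal Y^\pm(\theta,k)$.
- Product synergy and additive synergy are the endpoints of the only family of scales that propagates positive interaction.
- For ordinal variables with noisy recodings and some interaction, only signs of mixed differences remain.
- Requiring optimization as well leaves exactly the unconstrained class, $S^+$, and $S^+$ with $Y^+$.

### 9.2. Discussion

The classification concerns properties imposed uniformly on the tables of a network. It does not cover languages that attach different labels to different pairs of parents, or closure under conditioning on evidence. We have not classified the purely additive ordinal calculi. Proposition 5.3 suggests that a classification without transitivity would be considerably harder.

## Appendix A. Proofs

Every calculus $\mathcal K$ has the following elementary properties.

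**(E1)** *Substitution.* By repeated reduction, members of $\mathcal K$ may be substituted for the parents of a member. In particular, the values of a member at the corners of any box in $[0,1]^n$ form a member.

**(E2)** *Shrinking.* If $f\in\mathcal K$, $\alpha,\beta\ge0$ and $\alpha+\beta\le1$, then $\alpha+\beta f\in\mathcal K$. In particular, $p+\lambda(f-f(0))\in\mathcal K$ whenever $0\le\lambda\le\min(p,1-p)$.

**(E3)** *Patching.* If every cell of a function on a rectangular grid is in $\mathcal K$, then so is its table of corner values. To see this, apply (C3) along each coordinate in turn.

Duality maps calculi to calculi.

### Proof of Theorem 4.1

It suffices to treat $\mathcal Y^+$. Since $\mathcal Y^+(0,k)=\bigcap_{\theta>0}\mathcal Y^+(\theta,k)$, we may assume $\theta>0$. Axioms (C1) and (C4) are immediate. Axiom (C3) holds because differences of $f$, and of $\log(\theta+f)$, add along successive steps. It remains to check reduction.

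*Signs of differences.* We give the argument for any $c\in\{0,\dots,m\}$, since it is needed again for Theorem 7.2. Let $g_t(x)=\Pr(c\ge t\mid x)$ and $d_t(x)=f(x,t)-f(x,t-1)$. The reduced function is $F=f(\cdot,0)+\sum_tg_td_t$. Extend each factor multilinearly on a unit cell. Leibniz's rule gives

$$\partial_TF=\sum_c\Pr(c\mid x)\,\partial_Tf(x,c)+\sum_t\ \sum_{\emptyset\ne U\subseteq T}\partial_Ug_t\ \partial_{T\setminus U}d_t. \tag{A.1}$$

Every term is nonnegative when $1\le|T|\le k$. Each finite difference of $F$ is an integral of the corresponding derivative, so it is nonnegative too.

*Condition (2), for finite $\theta$.* On the vertices put

$$u=\log(\theta+f(x,0)),\qquad w=\log(\theta+f(x,1))-u,\qquad G=\log(\theta+g).$$

Extend $u$, $w$ and $G$ multilinearly. By hypothesis, $u$, $u+w$ and $G$ have nonnegative mixed second derivatives, and $w$ and $G$ are nondecreasing.

Write $r=e^w$, $\gamma=e^G-\theta$ and $D=1+\gamma(r-1)$. The bounds $0\le\gamma\le1$ and $0\le r-1\le1/\theta$ hold at the vertices, and hence throughout the cube. At the vertices, $\log(\theta+F)=u+\Phi(G,w)$, where $\Phi=\log D$. Now

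$$\Phi_w=\frac{\gamma r}{D}\in[0,1],\qquad \Phi_G=\frac{(\theta+\gamma)(r-1)}{D}\in[0,1].$$

Also $\Phi_{ww}=\Phi_w(1-\Phi_w)$, $\Phi_{GG}=\Phi_G(1-\Phi_G)$ and $\Phi_{Gw}=(\theta+\gamma)r/D^2$, and all three are nonnegative. The chain rule gives

$$\partial_{ij}(u+\Phi)\ \ge\ (1-\Phi_w)\,\partial_{ij}u+\Phi_w\,\partial_{ij}(u+w)+\Phi_G\,\partial_{ij}G\ \ge\ 0.$$

Integrating over a face proves (2). □

### Preparation for Theorem 5.1

Fix a calculus $\mathcal K$. A *jet* is a multilinear polynomial $q(z)=\sum_Tq_Tz^T$, where $z^T=\prod_{i\in T}z_i$. Jets are multiplied using the rule $z_i^2=0$. The jet of a smooth function $F$ at $x$ has coefficients $\partial_TF(x)$.

Let $\mathcal K_h$ be the set of jets whose values on $\{0,h\}^n$ form a member of $\mathcal K$. By (E1), these sets grow as $h$ decreases. Put

$$J=\bigcup_{h>0}\operatorname{int}\mathcal K_h .$$

The set $J$ is open. Each compact subset of $J$ lies in $\operatorname{int}\mathcal K_h$ for all small $h$.

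Call an invertible affine map of jets *safe* if it sends $J$ into $J$. Compositions of safe maps are safe. Since $J$ is open, invertible limits of safe maps are safe too. By (E1), rescaling the $z_i$ by arbitrary positive factors is safe. By (E2), so are $q\mapsto(1-\varepsilon)q$ and $q\mapsto(1-\varepsilon)q+\varepsilon$ for $0<\varepsilon<1$.

Let $\Omega(\theta,k)$ be the set of jets satisfying

$$0<q_\emptyset<1,\qquad q_T>0\ \ (1\le|T|\le k),\qquad q_iq_j<(\theta+q_\emptyset)\,q_{ij}\ \ (i\ne j).$$

The last condition is void when $\theta=\infty$.

**Lemma A.1.** (a) *If a smooth function on a box has all its jets in $J$, then its corner table is in $\mathcal K$.*

(b) *If all $n$-variable jets of $\Omega(\theta,k)$ lie in $J$, then $\mathcal K$ contains all $n$-parent members of $\mathcal Y^+(\theta,k)$.*

**Proof.** (a) The jets form a compact subset of $J$. On a sufficiently fine grid, the multilinear interpolant of each cell is uniformly close to the jet at its lower corner. Every cell is therefore in $\mathcal K$, and (E3) applies.

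(b) Given $f\in\mathcal Y^+(\theta,k)$ and small $\delta,\eta>0$, put

$$g=\delta+(1-2\delta)f,\qquad E=\exp\Bigl(\eta\Bigl[\prod_i(1+x_i)-2^n\Bigr]\Bigr),\qquad F=gE.$$

By Theorem 4.1, (E1) and (E2), the weak inequalities defining $\mathcal Y^+(\theta,k)$ hold for $g$ throughout the cube. Also $E\le1$, all mixed partials of $E$ are positive, and $\partial_{ij}\log E>0$. Hence $\partial_TF>0$ for $|T|\le k$. For finite $\theta$,

$$\partial_iF\,\partial_jF-F\,\partial_{ij}F<E^2(\partial_ig\,\partial_jg-g\,\partial_{ij}g)\le\theta E^2\partial_{ij}g\le\theta\,\partial_{ij}F .$$

So all jets of $F$ lie in $\Omega(\theta,k)$. Apply (a) and let $\delta,\eta\to0$. □

The next lemma is the central step.

**Lemma A.2** (*Contact*). *Let $q(t)$, $0\le t\le1$, be a $C^1$ path of jets with $0<q_\emptyset<1$ and all $q_i>0$. Suppose $q(0)\in J$ and $q(1)\notin J$. Then at some point $q=q(t)$ there is a functional*

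$$\nu(y)=s\prod_{i\in W}(\kappa_i+\partial_i)\,y\,\Big|_{z=0},\qquad s=\pm1,\quad\kappa_i\in\mathbb R,\quad|W|\ge2,$$

*with the following properties:*

(a) $\prod_{j\in W\setminus\{i\}}(\kappa_j+\partial_j)\,\partial_iq\,|_{z=0}=0$ *for each* $i\in W$;

(b) $\nu(q'(t))\le0$;

(c) $\nu(V(q))\ge0$ *for every affine $V$ such that $\mathrm{id}+\varepsilon V$ is safe for all small $\varepsilon>0$.*

**Proof.** Choose $r>0$ so that the closed Euclidean ball of radius $r$ about $q(0)$ lies in $J$. For small $h$, this ball lies in $\operatorname{int}\mathcal K_h$. Slide its center along the path until the first time $t_h$ at which the closed ball contains a point $y_h\notin\operatorname{int}\mathcal K_h$. The open ball $B$ at that time still lies in $\operatorname{int}\mathcal K_h$.

Let $\nu_h$ be the inner unit normal of $B$ at $y_h$, regarded as a functional. The distance from $q(t)$ to $y_h$ exceeds $r$ before time $t_h$, so $\nu_h(q'(t_h))\le0$.

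We claim that $\nu_h$ is a tensor product. Fix $i$, and represent a jet by its two slices at $z_i=0$ and $z_i=h$. Write $y_h=(Y^0,Y^1)$ and $\nu_h(A,A')=\nu^0(A)+\nu^1(A')$.

Suppose that $\nu^0$ and $\nu^1$ are linearly independent. Choose a slice $A$ with $\nu^0(A)=\nu^1(A)=1$. Fix a small $\varepsilon>0$. For all $(X^0,X^1)$ sufficiently near $y_h$, both

$$(X^0,\ X^1+\varepsilon A)\qquad\text{and}\qquad(X^0+\varepsilon A,\ X^1)$$

lie in $B$. They have the same middle slice $M=(X^0+X^1+\varepsilon A)/2$. By (E1), the tables $(X^0,M)$ and $(M,X^1)$ are in $\mathcal K$. By (C3), so is $(X^0,X^1)$. Thus $y_h\in\operatorname{int}\mathcal K_h$, a contradiction.

So $\nu_h$ factors across variable $i$. This holds for every $i$, and therefore

$$\nu_h(y)=\prod_i(\kappa_i+\lambda_i\partial_i)\,y\,\big|_{z=0}$$

for some reals $\kappa_i,\lambda_i$. The unit functionals of this form make up a compact set.

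Let $h\to0$ along a subsequence. We obtain an open ball of radius $r$ contained in $J$ and centered on the path. It has a boundary point $y_*\notin J$, at which the inner normal $\nu$ is a product satisfying (b).

Let $V$ be as in (c). If $\nu(V(y_*))<0$, then $(\mathrm{id}+\varepsilon V)^{-1}y_*$ lies in the ball for small $\varepsilon$, which forces $y_*\in J$. So $\nu(V(y_*))\ge0$. Letting $r\to0$ along a subsequence gives (b) and (c) at a point $q$ of the path.

Put $W=\{i:\lambda_i\ne0\}$ and multiply $\nu$ by a positive constant to obtain the stated form. Applying (c) to $V(q)=\pm z_i\partial_iq$ gives (a). If $|W|=1$, then (a) contradicts $q_i>0$. If $W=\emptyset$, then (c) for $V(q)=-q$ and $V(q)=1-q$ contradicts $0<q_\emptyset<1$. □

For a two-variable multilinear polynomial $f$ with $\partial_{12}f>0$, define

$$\vartheta(f)=\frac{\partial_1f\,\partial_2f}{\partial_{12}f}-f.$$

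This quantity does not depend on the point of evaluation. Condition (2) says that $\vartheta(f)\le\theta$.

**Lemma A.3** (*Two parents*). *Suppose $\mathcal K$ contains a monotone two-parent table $f$ with $\partial_{12}f>0$. Then it contains every two-parent member of $\mathcal Y^+(\theta,2)$, where $\theta=\max(\vartheta(f),0)$. In particular, it contains AND.*

**Proof.** Fix an interior point $x$ of the square. Consider the jets

$$\alpha+\beta f(x_1+s_1z_1,\ x_2+s_2z_2),\qquad \alpha,\beta,s_1,s_2>0,\quad\alpha+\beta<1.$$

They lie in $\mathcal K_h$ for small $h$, locally uniformly in the parameters. Use $(q_\emptyset,\vartheta,q_1,q_2)$ as coordinates. The first two coordinates of the displayed jet are $\alpha+\beta f(x)$ and $\beta\vartheta(f)-\alpha$. Since $\vartheta(f)+f(x)>0$, the parametrization is a local diffeomorphism. So these jets lie in $J$. The supremum of their values of $\vartheta$ is $\theta$.

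Suppose that some jet of $\Omega(\theta,2)$ is not in $J$. Join to it one of the displayed jets with larger $\vartheta$, by a path that is straight in our coordinates. Along the path $q_\emptyset+\vartheta>0$, so $q_{12}>0$.

Apply Lemma A.2. Necessarily $W=\{1,2\}$, and (a) gives $\kappa_1=-q_{12}/q_2$ and $\kappa_2=-q_{12}/q_1$. Substitution shows that

$$\nu=-s\,\kappa_1\kappa_2\,d\vartheta .$$

We have $d\vartheta(1-q)=-(1+\vartheta)<0$, so (c) gives $s=1$. But $\vartheta$ strictly decreases along the path, so $\nu(q')>0$. This contradicts (b). Lemma A.1(b) completes the proof. □

**Lemma A.4** (*Safe maps*). *Suppose $\mathcal K$ contains AND. Then every jet*

$$p\prod_{T\ne\emptyset}(1+w_Tz^T),\qquad 0<p<1,\quad\text{all }w_T>0, \tag{A.2}$$

*lies in $J$. Moreover, the following maps are safe for every $\varepsilon>0$:*

(i) $q\mapsto q\,(1+\varepsilon z^T)$, *for $T\ne\emptyset$;*

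(ii) $q\mapsto q\,(1-\varepsilon z^T)$, *for $|T|>k$, if some member of $\mathcal K$ has a negative difference of order $k+1$;*

(iii) $q\mapsto(\theta+q)(1+\varepsilon z_i)-\theta$, *for finite $\theta\ge0$, if $\mathcal K$ contains the two-parent members of $\mathcal Y^+(\theta,2)$;*

(iv) $q\mapsto q+\varepsilon z^T$, *for $|T|\ge2$.*

**Proof.** With AND available, $\mathcal K$ contains all conjunctions and is closed under pointwise products. On $\{0,h\}^n$, polynomials multiply by the rule $z_i^2=hz_i$.

Distribute $p$ equally among the factors of (A.2). By (E2), each factor is then in $\mathcal K_h$ for small $h$, locally uniformly in $(p,w)$. Their product under the rule $z_i^2=hz_i$ is a jet $\Psi_h(p,w)\in\mathcal K_h$ that depends smoothly on $(h,p,w)$. The Jacobian of $\Psi_0$ is triangular and invertible. By the inverse function theorem, $\Psi_h$ covers a neighborhood of (A.2) for small $h$. Hence (A.2) is in $J$.

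For the maps we use the following observation. Let $a,d$ be jets with $d_\emptyset\ne0$. Suppose that $a(z)+c\,d(z)$, on $\{0,1\}\times\{0,h\}^n$, is in $\mathcal K$ for all small $h$. Then

$$q\mapsto a+dq\quad\text{is safe.} \tag{A.3}$$

Indeed, substituting $q$ for $c$ defines an affine map of $\mathcal K_h$ into itself. As $h\to0$, these maps converge to the invertible map (A.3). Their images of a neighborhood of $q\in J$ therefore contain a neighborhood of $a+dq$.

(i) Take $a=0$ and $d=1-\delta+\varepsilon z^T$, and let $\delta\to0$.

(ii) Restricting to a face gives $g\in\mathcal K$ with $m=k+1$ parents and top coefficient $-\gamma<0$. Partition $T$ into nonempty sets $T_1,\dots,T_m$. Take $a=0$ and

$$d=1-\delta+\frac{\varepsilon}{\gamma N^m}\Bigl[g\bigl(Nz^{T_1},\dots,Nz^{T_m}\bigr)-g(0)\Bigr].$$

By (E1) and (E2), $d\in\mathcal K_h$ when $N$ is large and $h$ is small. Let $N\to\infty$ and then $\delta\to0$.

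(iii) Use the table $(\theta+\delta+(1-2\delta)c)(1+\varepsilon z_i)-\theta$. It is in $\mathcal Y^+(\theta,2)$ for small $h$. Let $\delta\to0$.

(iv) First consider the three-variable jets

$$p\,\bigl(1+z_1+z_2+z_3+\rho_{13}z_1z_3+\rho_{23}z_2z_3+\rho_{12}z_1z_2+\tau z_1z_2z_3\bigr),\qquad 0<p<1.$$

We claim that the jet with $(\rho_{13},\rho_{23},\rho_{12},\tau)=(2,2,R,6)$ lies in $J$ for every $R\ge6$.

The jet with parameters $(\tfrac32,\tfrac32,\tfrac R2,R)$ has the form (A.2), with $w_{ij}=\rho_{ij}-1>0$ and $w_{123}=R/2-1>0$. Join it linearly to the claimed jet. Along the path, each $\rho_{ij}$ exceeds $1$ and strictly increases, and $\tau>\rho_{13}\rho_{23}$.

If the claim fails, apply Lemma A.2. By (i) and (c), $\nu(z^Wq)=sp\ge0$, so $s=1$. If $|W|=2$, then $\nu(q')=q'_W>0$, contradicting (b). If $|W|=3$, then

$$\nu(z_2z_3q)=p(\kappa_1+1)\ge0,$$

and likewise $\kappa_2\ge-1$. But (a), for $i=3$, says that

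$$(\kappa_1+\rho_{13})(\kappa_2+\rho_{23})=\rho_{13}\rho_{23}-\tau<0 .$$

Both factors on the left are positive. This contradiction proves the claim.

Now, for $P\in[\delta,1-\delta]$, put

$$H(y_1,y_2,P)=P+\eta P^2(y_1+y_2)+(\varepsilon+2\eta^2P^3)\,y_1y_2 .$$

After rescaling variables, its jet at $(0,0,P)$ is the claimed jet with $p=P$ and $R=2+\varepsilon/(\eta^2P^3)$. Fix $\eta$ small enough that $R\ge6$. By compactness and Lemma A.1(a), the corner table of $H$ on $[0,h]^2\times[\delta,1-\delta]$ is in $\mathcal K$ for all small $h$.

Choose $i\in T$, and substitute $y_1=z_i$ and $y_2=z^{T\setminus\{i\}}$ using (E1). Apply (A.3), with $c$ selecting between $P=\delta$ and $P=1-\delta$. As $\eta\to0$ and then $\delta\to0$, the resulting safe map tends to $q\mapsto q+\varepsilon z^T$. □

**Lemma A.5** (*Any number of parents*). *Suppose $\mathcal K$ contains all two-parent members of $\mathcal Y^+(\theta,2)$. If $k$ is finite, suppose also that some member of $\mathcal K$ has a negative difference of order $k+1$. Then $\mathcal Y^+(\theta,k)\subseteq\mathcal K$.*

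**Proof.** By Lemma A.1(b), it suffices to show that each $q^*\in\Omega(\theta,k)$ lies in $J$. Rescale so that all $q_i^*=1$, and put $p=q^*_\emptyset$. Choose a finite $\theta'\in[0,\theta]$ such that $q^*_{ij}>1/(\theta'+p)$ for every pair.

Start from (A.2) with all $w_T$ very small. Apply Lemma A.4(iii) once for each variable, with parameter $\theta'$ and $\varepsilon=1/(\theta'+p)$. This gives members of $J$ with constant term $p$ that are arbitrarily close to

$$(\theta'+p)\prod_i\Bigl(1+\frac{z_i}{\theta'+p}\Bigr)-\theta'.$$

For $T\ne\emptyset$, the coefficient of $z^T$ in this jet is $(\theta'+p)^{1-|T|}$. After a small rescaling, we obtain $q^0\in J$ with positive coefficients and

$$q^0_\emptyset=p,\qquad q^0_i=1,\qquad q^0_{ij}<q^*_{ij}.$$

Suppose $q^*\notin J$, and apply Lemma A.2 to the segment from $q^0$ to $q^*$. On this segment, $q_T>0$ for all $|T|\le k$. By Lemma A.4(iv) and (c), $\nu(z^W)=s\ge0$, so $s=1$. There are three cases.

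- If $|W|=2$, then $\nu(q')=q^*_W-q^0_W>0$, contradicting (b).
- If $|W|>k$, then Lemma A.4(ii) and (c) give $0\le\nu(-z^Wq)=-p$, which is false.
- If $3\le|W|\le k$, then Lemma A.4(iv) and (c) give $\kappa_j=\nu(z^{W\setminus\{j\}})\ge0$ for every $j\in W$. The left side of (a) is then a sum of nonnegative terms, one of which is $q_W>0$. This contradicts (a). □

### Proof of Theorem 5.1

The classes in (1)–(3) satisfy the axioms by inspection, and those in (4) do by Theorem 4.1.

For small $h$, a jet in $\Omega(\theta,k)$ gives a table in $\mathcal Y^+(\theta,k)$. Such a jet can be chosen to violate (2) for any given smaller $\theta$. When $k$ is finite, it can also have a negative coefficient of order $k+1$. So the classes $\mathcal Y^+(\theta,k)$ are distinct. Each contains AND and excludes OR, and the dual classes do the opposite. It follows that all the listed classes are distinct.

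Now let $\mathcal K$ be any calculus. We first record two facts.

*Negation.* If $\mathcal K$ has a non-monotone member, it has a strictly decreasing one-parent member. By (E2), it contains $p-sx$ for all $p\in[\delta,1-\delta]$ and all sufficiently small $s>0$. Patching these cells and letting $\delta\to0$ gives NOT.

*Mixtures.* Suppose $\mathcal K$ contains an additive table that depends on two parents. Using NOT if necessary, make both coefficients positive. By (E1) and (E2), $\mathcal K$ contains $p+s_1x_1+s_2x_2$ for all $p\in[\delta,1-\delta]$ and all sufficiently small $s_1,s_2\ge0$. Patching and taking limits gives $\lambda x_1+(1-\lambda)x_2$ for every $\lambda\in[0,1]$. By substitution, $\mathcal K$ is then closed under mixtures.

Suppose every member of $\mathcal K$ is additive. If no member depends on two parents, we are in case (1). Otherwise we are in case (2), because every additive table is a mixture of constants and literals, with no negated literal if the table is monotone.

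Suppose instead that some member is not additive. Restrict it to a two-parent face with $\partial_{12}f\ne0$. If that face is not monotone, restrict further to a box on which both first derivatives have constant sign, and negate parents as needed. We obtain a monotone non-additive two-parent table. By duality, assume $\partial_{12}f>0$. Lemma A.3 then gives AND.

If $\mathcal K$ has a non-monotone member, it contains NOT and hence OR. If it is monotone but has a negative second difference, the dual of Lemma A.3 gives OR. In these two cases, $\mathcal K$ contains respectively all Boolean functions or all monotone ones.

A table $f$ with distinct values $v_1<\dots<v_m$ is a noisy OR of the functions $\mathbf 1[f\ge v_j]$. The link probabilities $\pi_j$ are chosen so that $1-\prod_{l\le j}(1-\pi_l)=v_j$. Hence we are in case (3).

It remains to consider a calculus in which all first and second differences are nonnegative. Let $k$ be the largest order up to which all differences of all members are nonnegative. Let $\theta$ be the supremum of $\max(\vartheta(f),0)$ over the two-parent members with $\partial_{12}f>0$.

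If some additive face depends on both parents, mixing it with AND shows that $\theta=\infty$. All other additive faces satisfy (2) for every $\theta$. Thus $\mathcal K\subseteq\mathcal Y^+(\theta,k)$.

Conversely, by Lemma A.3 and (C4), $\mathcal K$ contains all two-parent members of $\mathcal Y^+(\theta,2)$. Lemma A.5 gives $\mathcal K=\mathcal Y^+(\theta,k)$. □

### Proof of Corollary 5.2

Sufficiency follows from Theorem 4.1.

For necessity, let $\mathcal C$ be the class in the statement, and let $\mathcal K$ be its closure. Closure under reduction implies that $f\in\mathcal K$ if and only if $\delta+(1-2\delta)f\in\mathcal C$ for every $\delta\in(0,\tfrac12)$. It follows that $\mathcal K$ is a calculus, that its members with entries in $(0,1)$ form $\mathcal C$, and that it contains AND but not OR. By Theorem 5.1, $\mathcal K=\mathcal Y^+(\theta,k)$ for some $\theta$ and $k$.

Put $H(p)=\log(\theta+p)$, or $H(p)=p$ if $\theta=\infty$. Consider the tables $(l,m,m,u)$ with $0<l<m<u<1$. They show that

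$$h(l)+h(u)\ge2h(m)\iff H(l)+H(u)\ge2H(m).$$

So $h\circ H^{-1}$ preserves midpoints. Being continuous, it is affine. □

### Proof of Proposition 5.3

Fix a field. Take the closure of the set of tables $g(x)=\dim V_x/\dim V$. Here $V_0,\dots,V_n$ are subspaces of a nonzero finite-dimensional space $V$, and $V_x=V_0+\sum_{i:x_i=1}V_i$. Axioms (C1) and (C4) hold.

Let $f(x,c)$ be represented by subspaces $U_0,\dots,U_n,U_c$ of $U$. The subspaces $U_i\otimes V+U_c\otimes V_i$ then represent (1), because

$$\dim(U_x\otimes V+U_c\otimes V_x)=\dim U_x\dim V+\bigl(\dim(U_x+U_c)-\dim U_x\bigr)\dim V_x .$$

So (C2) holds.

All members are monotone with nonpositive second differences. The class contains $(x_1+x_2)/2$. It also contains the table of three distinct lines in a plane, whose third difference is negative. Among the listed classes it could therefore only be $\mathcal Y^-(\infty,2)$.

However, its members satisfy Ingleton's linear inequality for subspace dimensions [10]. The normalized rank function of the Vámos matroid [13] lies in $\mathcal Y^-(\infty,2)$ and violates that inequality. □

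### Proof of Theorem 7.2

The listed classes are closed under reduction by (A.1) and by reversal of all orders. The other axioms are immediate.

Let $\mathcal K$ be an ordinal calculus with an interaction. Its binary tables form a calculus $\mathcal B$. Restricting a mechanism to a unit cell and thresholding its child shows that $\mathcal B$ is not additive. By Theorem 5.1 and duality, assume that $\mathcal B$ contains AND.

By transitivity, a mechanism is in $\mathcal K$ as soon as all its unit cells are. Each cell of the deterministic mechanism $\min(s,t)$ is either a recoded AND or a recoding of one parent. So $\min\in\mathcal K$ on every ordered set.

Next consider the *selector*, whose child equals $s$ or $t$ with probability $\tfrac12$ each. On a cell where $s\le t$ throughout, it equals $\min(s',t)$. Here $s'$ is the noisy recoding that returns $s$ or the top value, each with probability $\tfrac12$. By symmetry, all off-diagonal cells of the selector are in $\mathcal K$.

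Take the cell $s\in\{0,1\}$, $t\in\{1,2\}$. Follow it by the binary-child mechanism that is true with probability $c/2$, which is in $\mathcal K$ by transitivity. The result is the additive table $(x_1+x_2+1)/4$. By Theorem 5.1, $\mathcal B$ is therefore the binary part of $\mathcal O^+(k)$ for some $k\in\{0,1,\dots,\infty\}$.

In particular, $\mathcal B$ contains $(x_1+x_2)/2$, which supplies the diagonal cells of the selector. So the selector is in $\mathcal K$. Substitution and (C4) show that $\mathcal K$ is closed under mixtures.

Restriction and thresholding give $\mathcal K\subseteq\mathcal O^+(k)$. Conversely, let $K\in\mathcal O^+(k)$ have child values $0,\dots,m$. By (C4), we may assume that all its probabilities are at least some $\lambda>0$. Interpolate $K$ multilinearly on each unit cell and refine the grid.

On a sufficiently small cell with lower corner $x$, each tail has the form

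$$K_t(x)+\lambda\bigl(f_t-\tfrac12\bigr),\qquad f_t\in\mathcal B.$$

Write $e_t$ for the point mass at $t$. On that cell, the mechanism equals

$$\lambda\sum_{t=1}^m\bigl[f_te_t+(1-f_t)e_{t-1}\bigr]+\Bigl[K(\cdot\mid x)-\frac\lambda2\sum_{t=1}^m(e_t+e_{t-1})\Bigr].$$

The last bracket is a constant nonnegative measure. The cell is thus a mixture of members of $\mathcal K$. Transitivity and restriction to the original grid give $K\in\mathcal K$. □

### Proof of Corollary 7.3

The cases $\mathcal O^+(0)$ and $\mathcal O^+(1)$ are immediate. For $\mathcal O^+(2)$, use the fact that maximizing out one coordinate of a supermodular function on a product of finite chains leaves a supermodular function [16].

For $\mathcal O^+(k)$ with $k\ge3$, take $f=d(x_1+x_2+x_3)/3$ and $c(d)=d/3$. The maximum is $\max(0,x_1+x_2+x_3-1)/3$, whose third difference is $-\tfrac13$.

For $\mathcal O^-(k)$ with $k\ge2$, take $f=1-(1-d)\bigl(1-(x_1+x_2)/2\bigr)$ and $c(d)=d/2$. The maximum is $\max(1,x_1+x_2)/2$, whose second difference is $+\tfrac12$. □

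## References

1. S. Aaronson, D. Grier and L. Schaeffer, The classification of reversible bit operations, arXiv:1504.05155 (2015), appendix on Post's lattice with free constants.
2. J. van den Berg, O. Häggström and J. Kahn, Some conditional correlation inequalities for percolation and related processes, *Random Structures Algorithms* **29** (2006) 417–435.
3. J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* **19** (1969) 277–304.
4. A.A. Bulatov, M. Dyer, L.A. Goldberg, M. Jerrum and C. McQuillan, The expressibility of functions on the Boolean domain, with applications to counting CSPs, *J. ACM* **60** (2013).
5. J.S. Carter, A note on incorrect inferences in non-binary qualitative probabilistic networks, arXiv:2208.09344 (2022).
6. W. Chen, Q. Li, X. Shan, X. Sun and J. Zhang, Higher order monotonicity and submodularity of influence in social networks: From local to global, *Inform. Comput.* **285** (2022); W. Chen, The local-to-global AD-k conjecture is resolved, arXiv:2609.16663 (2026).
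7. G. Choquet, Theory of capacities, *Ann. Inst. Fourier* **5** (1954) 131–295.
8. M.J. Druzdzel and M. Henrion, Intercausal reasoning with uninstantiated ancestor nodes, in: *Proceedings UAI-93* (1993) 317–325.
9. M. Henrion and M.J. Druzdzel, Qualitative propagation and scenario-based explanation of probabilistic reasoning, in: *Proceedings UAI-90* (1990), arXiv:1304.1082.
10. A.W. Ingleton, Representation of matroids, in: D.J.A. Welsh, ed., *Combinatorial Mathematics and its Applications* (Academic Press, London, 1971) 149–167.
11. K. Joag-Dev, S. Kochar and F. Proschan, A general composition theorem and its applications to certain partial orderings of distributions, *Statist. Probab. Lett.* **22** (1995) 111–119.
12. S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.* **10** (1980) 467–498.
13. J. Oxley, *Matroid Theory* (Oxford University Press, Oxford, 2nd ed., 2011).
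14. E.L. Post, *The Two-Valued Iterative Systems of Mathematical Logic* (Princeton University Press, Princeton, NJ, 1941).
15. J.E. Smith and K.F. McCardle, Structural properties of stochastic dynamic programs, *Oper. Res.* **50** (2002) 796–809.
16. D.M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* **26** (1978) 305–321.
17. T.J. VanderWeele and M.J. Knol, A tutorial on interaction, *Epidemiologic Methods* **3** (2014) 33–72.
18. M.P. Wellman, Fundamental concepts of qualitative probabilistic networks, *Artificial Intelligence* **44** (1990) 257–303.
19. M.P. Wellman and M. Henrion, Explaining "explaining away", *IEEE Trans. Pattern Anal. Mach. Intell.* **15** (1993) 287–292.
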